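# How Much Can an Offline Solver Help? Limits of Dynamic Non-monotone Submodular Maximization under Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study black-box reductions from fully dynamic non-monotone submodular maximization under a cardinality constraint $k$ to the offline problem. Banihashem et al. (ICML'26) turn any $\alpha$-approximate offline solver into a dynamic $(\frac{\alpha}{1+\alpha}-\epsilon)$-approximation. We bound how far this can be improved by algorithms that call the solver on subsets of the active elements and have cost $\mathrm{poly}(k,\log n)$ per update.

For $\alpha\le 2/3$ the solver is useless: the optimal ratio is $4/9$ with or without it. For $2/3<\alpha<1$ we achieve $\frac{\alpha^2}{3\alpha-1}-\epsilon$ for every fixed $\epsilon>0$, so the threshold $2/3$ is exact. This ratio is optimal when the solver's answers serve only as candidate solutions. When the answers may be used arbitrarily, it is optimal up to an additive $\min\{0.006,\ (1-\alpha)^{3/2}/2\}$.

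## 1. Introduction

Submodular functions describe diminishing returns in tasks such as summarization, feature selection and recommendation. Objectives that penalize redundancy are often non-monotone, and the data on which they are defined changes over time. In the *fully dynamic* setting, elements are inserted and deleted, and the goal is to maintain a valuable set of at most $k$ active elements at a small cost per update.

Banihashem et al. (2026) approach this problem by a reduction. Following the streaming algorithm of Alaluf et al. (2022), they maintain sets of $O(k/\epsilon)$ elements and pass them to an offline solver. An $\alpha$-approximate solver gives the ratio $\frac{\alpha}{1+\alpha}-\epsilon$. The solver is a black box, so it may exploit the structure of the objective or spend a long time on its small input. All values of $\alpha$ up to $1$ are therefore meaningful.

An exact solver gives $1/2-\epsilon$, and $1/2$ is the limit for dynamic algorithms even on monotone functions (Chen & Peng, 2022). With no solver, Hajiaghayi, Mittal & Monemizadeh (2026) showed that $4/9$ is the optimal streaming ratio with polynomially many queries. The formula $\frac{\alpha}{1+\alpha}$ exceeds $4/9$ only for $\alpha>0.8$. This leaves two questions: *how accurate must a solver be before it helps, and how much does it help after that?*

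In this paper, we answer the first question exactly and the second almost exactly. Define

$$
\rho(\alpha)=\begin{cases}4/9 & \text{if } 0<\alpha\le 2/3,\\ \dfrac{\alpha^2}{3\alpha-1} & \text{if } 2/3<\alpha<1.\end{cases}
$$

Consider algorithms that call the solver on subsets of the active elements, with the original objective and budget. Suppose their amortized cost over $n$ updates is $\mathrm{poly}(k,\log n)$. We prove the following, each up to an arbitrarily small constant.

- For $\alpha\le2/3$, no such algorithm beats $4/9$. For larger $\alpha$, none beats $\rho(\alpha)+\Delta(\alpha)$, where $\Delta(\alpha)\le\min\{0.006,(1-\alpha)^{3/2}/2\}$.
- If the solver's answers are used only as candidate outputs, as in both earlier reductions, then no such algorithm beats $\rho(\alpha)$.
- An algorithm of this restricted kind achieves $\rho(\alpha)$. Its cost is polynomial in $k$, but exponential in $\mathrm{poly}(1/\epsilon)$.

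| $\alpha$ | $2/3$ | $0.75$ | $0.8$ | $0.9$ | $0.95$ |
|---|---|---|---|---|---|
| Earlier guarantee $\alpha/(1+\alpha)$ | .400 | .429 | .444 | .474 | .487 |
| Our guarantee $\rho$ | .444 | .450 | .457 | .476 | .488 |
| Our limit $\rho+\Delta$ for arbitrary use | .444 | .455 | .462 | .480 | .489 |

Thus $\frac{\alpha}{1+\alpha}$ can be improved for every $\alpha<1$, but only by $O((1-\alpha)^{3/2})$, and no inexact solver yields $1/2$. We do not close the remaining gap $\Delta$ for arbitrary use when $\alpha>2/3$.

The main obstacle is that a solver defeats the usual source of hardness, a hidden cut. If $\alpha>1/2$, one call on the elements of the cut returns a set correlated with its hidden sides. We construct functions on which the solver has a good enough answer that reveals nothing about the sides, whichever sub-instance the algorithm submits.

### 1.1. Related Work

Offline, Buchbinder & Feldman (2024) obtained the ratio $0.401$, which Aggarwal & Du (2026) improved to $2\sqrt3-3\approx0.464$. Polynomially many value queries cannot give $0.471$ (Feldman & Kuhnle, 2026; Aggarwal & Lu, 2026). Kuhnle (2026) studies small subsets that contain a good solution, which corresponds to a static reduction with an exact solver.

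Dynamic monotone maximization was introduced by Lattanzi et al. (2020) and Monemizadeh (2020). For non-monotone functions, Banihashem et al. (2023; 2025) obtained $0.125$ and $0.171$ before the reduction above. To our knowledge, no limit below $1/2$ was known in the presence of a solver with $\alpha>1/2$.

Our proofs borrow several ideas. The monotone part of our instance is a variant of the tree of Chen & Peng (2022), which extends a construction of Feldman et al. (2023). We analyze it from scratch because we must simulate solver calls. Hidden cuts and their smoothing come from Feige et al. (2011) and Vondrák (2013). Attaching a hidden cut to a monotone instance, and the resulting constant $4/9$, are due to Hajiaghayi et al. (2026). Our main new ingredient is the family of solver-resistant gadgets in Lemmas 11 and 12.

Our algorithm uses the random levels of Banihashem et al. (2024; 2026), the disjoint solutions of Alaluf et al. (2022), and a tree of partial solutions in the spirit of Garg et al. (2020). Its offline step is a weighted form of the double greedy analysis (Buchbinder et al., 2015). The resulting unbalanced coefficients are known in the unconstrained case (see Buchbinder & Feldman, 2024), and comparisons up to a linear error term appear in Aggarwal & Du (2026). For $\alpha\le2/3$, our algorithmic result is a dynamic counterpart of the streaming result of Hajiaghayi et al. (2026).

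### 1.2. Preliminaries

**Definition 1** (Submodular function). *A function $f:2^V\to\mathbb R_{\ge0}$ is submodular if the marginal gain $f(e\mid A)=f(A\cup\{e\})-f(A)$ satisfies $f(e\mid A)\ge f(e\mid A')$ whenever $A\subseteq A'$ and $e\notin A'$.*

An oblivious adversary fixes $f$ and a sequence of $n$ updates. Let $V_t$ be the active set after $t$ updates. Write $\mathrm{OPT}(U)=\max\{f(S):S\subseteq U,\ |S|\le k\}$ and $\mathrm{OPT}_t=\mathrm{OPT}(V_t)$. After each update, the algorithm reports a set $S_t\subseteq V_t$ with $|S_t|\le k$.

**Definition 2** (Solver and cost). *An $\alpha$-solver receives a nonempty set $U$ of active elements and returns $S\subseteq U$ with $|S|\le k$ and $\mathbb E f(S)\ge\alpha\,\mathrm{OPT}(U)$. Such a call costs $|U|$. A value query, on any subset of $V$, costs $1$. An algorithm's guarantees must hold for every $f$ and every $\alpha$-solver.*

**Definition 3** (Post-processing algorithm). *After each update, a post-processing algorithm uses value queries to compute a solution of its own and a list of active sets. It calls the solver on these sets and reports the best among its own solution and the answers. The answers have no other effect on its execution.*

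We use two standard facts about nonnegative submodular functions. The first follows from Lemma 2.2 of Buchbinder et al. (2014).

- **(F1)** If $Y_1,\dots,Y_r$ are disjoint and $A$ is any set, then $f(A\cup Y_i)\ge(1-1/r)f(A)$ for some $i$.
- **(F2)** A uniformly random $j$-element subset of $S$ has expected value at least $\frac{j}{|S|}f(S)$.

## 2. Hard Instances

**Setting.** An instance consists of a large changing *pool* $W$ and a small permanent set $Z$. The pool carries a monotone function of which a dynamic algorithm can collect only half. The set $Z$ contains a hidden cut, and a *gadget* determines how the two parts interact.

We fix the gadget first, then a small constant $\eta>0$, and then let an integer $B$ tend to infinity. In Sections 2 and 3, constants in $O(\cdot)$ depend only on the gadget. Set

$$
\ell=\lceil\eta^{-2}\rceil,\qquad L=\ell^2-\ell,\qquad m=\lceil\ln^2B\rceil,\qquad k=\ell^2m .
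$$

**Structure of the Pool.** Take a complete $B$-ary tree with levels $1,\dots,L$, and call its nodes *batches*. A batch at level $i$ contains $B^{L-i+1}$ *items*, and each item is a set of $m$ elements. For each internal batch, independently choose a uniformly random injection from its children to its items. The image of a child is the *hook* of that child. The *ancestors* of an item are the hooks of the non-root batches on the path from the root to the item's batch, including that batch.

Let $A_i=\sqrt{1-(i-1)/\ell^2}$ for $1\le i\le L+1$, and let $\pi_i=1-A_{i+1}/A_i$. For fixed hooks, consider the following experiment. Every item at level $i$ is marked independently with probability $\pi_i$, and every item independently picks a uniformly random element as its representative. An item is *exposed* if it is marked and none of its ancestors is marked.

Let $h(S)$ be the probability that $S$ contains the representative of an exposed item. This is a coverage function, so

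$$
H(S)=\min\Big\{1,\ h(S)+\frac{|S\cap W|}{\ell k}\Big\}
$$

is monotone and submodular.

**Definition 4** (Gadget). *A gadget consists of an integer $J\ge1$, reals $a,d>0$, and symmetric $J\times J$ matrices $K(y)$ for $y\in[0,2a]$, such that:*

1. *every entry is a nonnegative, nondecreasing, convex, piecewise linear function of $y$;*
2. *the average of each row is at most $2$ at $y=0$, and has slope at most $1$;*
3. *every entry of $K(a)$ equals $d$.*

*Its ratio is $(a+1/d)/(2a+1)$. For $v,w\in[0,1]^J$, let*

$$
\varphi(y,v,w)=y+\frac{\|v+w\|_1}{J}-\frac{v^{\top}K(y)w}{J^2}.
$$

*The gadget is $\alpha$-roundable if for all $y,v,w$ there is a vector $0\le x\le v\vee w$ with $\varphi(y,x,x)\ge\alpha\,\varphi(y,v,w)$.*

Write $\bar x=(v+w)/2$, $z=(v-w)/2$, $s=\|v+w\|_1$, and $\bar\varphi(y,v,w)=\varphi(y,\bar x,\bar x)$. Then

$$
\varphi-\bar\varphi=z^{\top}K(y)z/J^2. \tag{1}
$$

**Hiding the Cut.** Fix a $C^2$ function $\chi_0:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Let $\chi(z)=\chi_0(\eta\ln(2\|z\|_2))$, with $\chi(0)=0$. Thus $\chi=0$ when $\|z\|_2\le\delta:=e^{-1/\eta}/2\le\eta$, and $\chi=1$ when $\|z\|_2\ge1/2$. For a sufficiently large constant $C$ depending only on the gadget, define

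$$
\Phi=\chi\varphi+(1-\chi)\bar\varphi+C\eta\,(y+s)(2J-s)+\sqrt\eta .
$$

The set $Z$ consists of public blocks $Z_1,\dots,Z_J$ of $2m$ elements each. Each block is split uniformly at random into hidden halves $Z_j^+$ and $Z_j^-$. The objective is

$$
f(S)=\Phi(y,v,w),\qquad y=2aH(S),\quad v_j=\frac{|S\cap Z_j^+|}{m},\quad w_j=\frac{|S\cap Z_j^-|}{m}.
$$

The *blind objective* $f^\circ$ is defined in the same way with $\chi$ replaced by $0$. It does not depend on the hidden halves. Call $S$ *balanced* if its vector $z$ satisfies $\|z\|_2\le\delta$. On balanced sets, $f=f^\circ$.

**Updates.** Insert $Z$, and then traverse the tree in depth-first order. Insert the elements of a batch on entering it, and delete them on leaving it. This sequence is fixed and has length $n=2Jm+2mLB^L$, so $k=\Theta_\eta(\log^2n)$.

A *checkpoint* is a time at which a leaf batch has just been fully inserted. The active batches then form a path $b_1,\dots,b_L$. We call the hooks of $b_2,\dots,b_L$ the *current hooks*.

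## 3. Analysis of the Lower Bound

In this section, we prove the following theorem. We set $\Delta(\alpha)=0$ for $\alpha\le2/3$, and define $\Delta(\alpha)$ for larger $\alpha$ in Lemma 12.

**Theorem 5.** *For every $\alpha\in(0,1)$ and $\epsilon>0$, there is $c>0$ such that the following holds for infinitely many $n$, with $k=\Theta(\log^2n)$. For every randomized algorithm with expected amortized cost at most $n^c$, there are an instance with $n$ updates, a deterministic $\alpha$-solver and a time $t$ such that*

$$
\mathbb E f(S_t)\le(\rho(\alpha)+\Delta(\alpha)+\epsilon)\,\mathrm{OPT}_t .
$$

*For post-processing algorithms, the term $\Delta(\alpha)$ can be omitted.*

**Properties of the Instance.**

**Lemma 6.** *Both $f$ and $f^\circ$ are nonnegative and submodular.*

*Proof.* Every row of $K(y)$ has average at most $y+2$, and $v_iw_j\le(v_i+w_j)/2$. Hence $\varphi\ge y(1-\frac{s}{2J})\ge0$. By conditions 1 and 2, $\varphi$ is concave and nondecreasing in $y$. These three properties pass to $\bar\varphi$ and $\Phi$.

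Let $\partial$ denote differentiation in any one coordinate of $(v,w)$. Both $\partial\varphi$ and $\partial\bar\varphi$ are nonincreasing in all of $y,v,w$. With $Q=\varphi-\bar\varphi$, we have

$$
\partial\Phi=\chi\,\partial\varphi+(1-\chi)\,\partial\bar\varphi+Q\,\partial\chi+C\eta(2J-y-2s).
$$

The first and second derivatives of $\chi$ are $O(\eta/\|z\|_2)$ and $O(\eta/\|z\|_2^2)$. By (1), $Q$ and its slope in $y$ are $O(\|z\|_2^2)$, and $\partial Q=O(\|z\|_2)$. So the sum of the first three terms increases at rate at most $O(\eta)$ in each variable. For large $C$, the last term makes $\partial\Phi$ nonincreasing in every variable.

Since $H$ is monotone, the marginal gain of an element of $Z$ is therefore nonincreasing in $S$. The marginal gain of a pool element is $\Phi(y+\gamma,v,w)-\Phi(y,v,w)$, where $\gamma\ge0$ is nonincreasing in $S$. This expression is nondecreasing in $\gamma$, nonincreasing in $y$ by concavity, and nonincreasing in $(v,w)$ because $\partial\Phi$ is nonincreasing in $y$. The same proof applies with $\chi\equiv0$. □

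**Lemma 7.** *At every checkpoint, $\mathrm{OPT}_t\ge2a+1-O(\eta)$. Every active set $S$ with $|S|\le k$ that avoids the current hooks has $H(S)\le\frac12+\frac2\ell$.*

*Proof.* Take the current hooks, one item of $b_L$, and all the halves $Z_j^+$. This set has $(L+J)m\le k$ elements. One of its $L$ items is exposed unless all are unmarked, so $h\ge1-A_{L+1}\ge1-\eta$. Also $v=\mathbf 1$ and $w=0$, so $\chi=1$ and $\varphi=y+1$. This proves the first claim.

For the second, the current hooks in $b_1,\dots,b_{i-1}$ are all unmarked with probability $A_i$. These events are nested, so we may represent them as $\{\omega\le A_i\}$ with $\omega$ uniform in $(0,1]$. Put $n_i=|S\cap b_i|/m$ and $c_i=\ln(A_i/A_{i+1})$.

The items meeting $S$ are marked independently of $\omega$, and $1-\pi_i\xi\ge e^{-c_i\xi}$ for $\xi\in[0,1]$. Given $\omega$, the probability that $S$ contains no representative of an exposed item is thus at least $e^{-\lambda(\omega)}$, where $\lambda(\omega)=\sum_{i:\,\omega\le A_i}c_in_i$. Integrating the inequality $e^{-\lambda}\ge\omega(1-\ln\omega-\lambda)$ gives

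$$
1-h(S)\ge\frac34-\frac12\sum_i c_iA_i^2n_i .
$$

Since $A_{i+1}^2\ge1/\ell$, we have $2c_iA_i^2\le A_i^2/(\ell^2A_{i+1}^2)\le(1+1/\ell)/\ell^2$. As $\sum_in_i\le\ell^2$, we get $h(S)\le\frac12+\frac1{4\ell}$, and the claim follows. □

**Indistinguishability.** Fix an algorithm with expected amortized cost at most $n^c$, where $c=1/(2L)$. Its *blind run* is its execution on $f^\circ$ with an exact solver for $f^\circ$ that breaks ties by a fixed order. This is a legal input, so the expected total cost is at most $n^{1+c}$.

**Lemma 8.** *Choose a checkpoint uniformly at random. With probability $1-o(1)$, the current hooks are avoided by every set that the blind run reports, proposes as its own solution, or passes to the solver at that checkpoint.*

*Proof.* A *test* asks whether a given item is the hook of a given batch. We simulate the blind run using tests alone.

Given a set $S$, test each item meeting $S$ against those children of its batch whose subtrees meet $S$. The answers determine $h$ on all subsets of $S$. Indeed, distinct batches have distinct hooks, and each relevant hook that does not meet $S$ contributes only an independent mark of known probability.

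A value query with $|S\cap W|\ge\ell k$ has $H(S)=1$ and needs no tests. Any other value query needs at most $(\ell k)^2$ tests. The active batches always lie on one path. For a solver input or a solution $U$, we test every item meeting $U$ against the next batch on this path, if there is one. These at most $|U|$ tests also determine the solver's answer. The expected total number of tests is therefore at most $B^{L+1/2}\,\mathrm{polylog}\,B$.

Consider a batch $b$ at level $i+1$. Its parent has $N=B^{L-i+1}\ge B^2$ items. Condition on the algorithm's random bits and on all other hooks. The hook of $b$ is then uniform among at least $N/2$ items, and the simulation does not depend on it until a test on $b$ succeeds. So the first $NB^{-1/4}$ tests on $b$ include a success with probability at most $2B^{-1/4}$. If $q_b$ is the total number of tests on $b$, Markov's inequality gives

$$
\Pr[\text{some test on } b\text{ succeeds}]\le2B^{-1/4}+B^{1/4}\,\mathbb E[q_b]/N .
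$$

There are $B^i$ batches at this level, and $B^iN=B^{L+1}$. The average of the bound over the level is thus at most $B^{-1/4}\,\mathrm{polylog}\,B$. A union bound over the levels finishes the proof. □

The next lemma is the reason for requiring roundability.

**Lemma 9.** *Suppose the gadget is $\alpha$-roundable with $\alpha<1$, the constant $\eta$ is small enough, and $B$ is large enough. Let $S^\circ$ maximize $f^\circ$ over the feasible subsets of $U$. If $U$ and $S^\circ$ are balanced, then $f(S^\circ)\ge\alpha\,\mathrm{OPT}(U)$.*

*Proof.* Let $S^*\subseteq U$ attain $\mathrm{OPT}(U)$, with coordinates $(y,v,w)$. Let $M$ be the larger of $\varphi(y,v,w)$ and $\varphi(y,\bar x,\bar x)$, so that $f(S^*)\le M+\sqrt\eta+O(\eta)$.

Apply roundability to the pair attaining $M$. This gives $x$ with $\varphi(y,x,x)\ge\alpha M$. Since $U$ is balanced, $x_j\le|U\cap Z_j|/(2m)+\delta$. Hence we can choose $\lfloor2m\max\{x_j-\delta,0\}\rfloor$ elements from each $U\cap Z_j$.

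By (F2), we can add at most $k-|Z|$ elements of $S^*\cap W$ whose $H$-value is at least $H(S^*)-|Z|/k$. The resulting set is feasible. As $\varphi$ is Lipschitz and $\delta$, $1/m$ and $|Z|/k$ are all $O(\eta)$,

$$
f(S^\circ)=f^\circ(S^\circ)\ge\alpha M+\sqrt\eta-O(\eta)\ge\alpha f(S^*)+(1-\alpha)\sqrt\eta-O(\eta).
$$

For small $\eta$, this is at least $\alpha f(S^*)$. □

**Lemma 10.** *Given an $\alpha$-roundable gadget with $\alpha<1$, the first statement of Theorem 5 holds with $\rho(\alpha)+\Delta(\alpha)$ replaced by the ratio of the gadget.*

*Proof.* Define an $\alpha$-solver for $f$ as follows. On input $U$, it returns the blind solver's answer if that answer is an $\alpha$-approximation for $f$. Otherwise, it returns an exact optimum.

The blind run is independent of the hidden halves. By Hoeffding's inequality for sampling without replacement, a fixed set is unbalanced with probability at most $2Je^{-2\delta^2m/J}=n^{-\omega(1)}$. So with probability $1-o(1)$, all queries, solver inputs, solver answers and solutions of the blind run are balanced. On this event, Lemma 9 and induction show that the run on $f$ coincides with the blind run.

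By Lemmas 7 and 8, with probability $1-o(1)$ the solution at a random checkpoint is balanced and has $y\le a+O(\eta)$. If $\xi$ is the average coordinate of a vector $x$, condition 3 gives

$$
\varphi(a,x,x)=a+2\xi-d\xi^2\le a+1/d .
$$

Since $f$ is bounded, the expected value of the solution is at most $a+1/d+O(\sqrt\eta)+o(1)$. Fix hooks, halves and a checkpoint for which this bound holds. Comparing with Lemma 7 and taking $\eta$ small proves the lemma. □

**Roundable Gadgets.** The plain hidden cut is the gadget with $J=1$ and $K(y)=y+2$. It has ratio $4/9$ for $a=1$. However, at $y=0$ its balanced points reach only half of the optimum, so a better solver exposes it.

Our remedy is to split the cut into three blocks and let the pool interact only with pairs inside a block. At $y=a$, the function is unchanged. For every $y$, however, one whole block has value exactly $\frac23(y+1)$. The solver can return that block without revealing the halves.

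In both proofs below we may assume $w\le v$. By (1) and $K\ge0$, replacing $(v,w)$ with $(v\vee w,v\wedge w)$ cannot decrease $\varphi$.

**Lemma 11.** *There is a $\frac23$-roundable gadget with ratio $\frac49$.*

*Proof.* Take $J=3$, $a=1$ and $d=3$. Let $K(y)$ have diagonal entries $3y$ and off-diagonal entries $3$. This is a gadget of ratio $4/9$, and

$$
3\varphi(y,v,w)=3y+\sum_j(v_j+w_j)-\sum_{i\ne j}v_iw_j-y\sum_jv_jw_j .
$$

Let $x^{(j)}$ be $w$ with its $j$-th coordinate replaced by $v_j$. Expanding gives

$$
\sum_{j=1}^3\varphi(y,x^{(j)},x^{(j)})-2\varphi(y,v,w)
=\frac13\sum_{i\ne j}w_i(1-w_j)+\frac y3\sum_j\big(1-v_j^2+2w_j(v_j-w_j)\big).
$$

The right side is nonnegative, so one of the three vectors has value at least $\frac23\varphi(y,v,w)$. □

For $2/3<\alpha<1$, put $\beta=1-\alpha$. Let $r$ be the largest number in $[5/3,2]$ that satisfies

$$
r\le2-2u+3u^2,\qquad\text{where } u=\sqrt{\beta r}. \tag{2}
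$$

It exists because $2-2u+3u^2\ge5/3$ for all $u$. Either (2) is tight, which forces $u\le2/3$, or $r=2$ and $2/3\le u\le\sqrt{2/3}$.

**Lemma 12.** *For $2/3<\alpha<1$, there is an $\alpha$-roundable gadget with ratio $\rho(\alpha)+\Delta(\alpha)<\frac12$, where*

$$
\Delta(\alpha)=\frac{\beta^2(1-u)^2}{u(2-u)(2-3\beta)}\le\min\Big\{0.006,\ \frac{\beta^{3/2}}2\Big\}.
$$

*Proof.* Take $J=2$, $a=1/\beta-2$ and $d=u(2-u)/\beta$. The diagonal and off-diagonal entries of $K(y)$ are, respectively,

$$
\kappa(y)=\max\{0,\ d+r(y-a)\},\qquad \mu(y)=d+(2-r)(y-a).
$$

*Validity.* Substitution gives $\mu(0)=4+(r-2+2u-3u^2)/\beta\le4$. If (2) is tight, then $\mu(0)=4$. Otherwise $r=2$ and $\mu\equiv2(2-u)/u>2$. So $\mu>2$ in both cases, and in particular $d>2$.

The row average has slope at most $1$. At $y=0$ it equals either $\mu(0)/2\le2$ or $d-a\le2$. Hence this is a gadget.

*Roundability.* Fix $y$, and let $g=\max_{0\le\xi\le1}(\xi-\kappa\xi^2/4)$. Then $g=1-\kappa/4$ for $\kappa\le2$, and $g=1/\kappa$ for $\kappa\ge2$. In both cases, $\kappa g^2\le4(1-g)$.

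We also have $g\ge\alpha-\beta y$. This is clear if $\kappa=0$. Otherwise, the choice $\xi=2\beta/u=2\sqrt{\beta/r}\le1$ gives exactly $\alpha-\beta y$.

Write $\Omega=\varphi(y,v,w)-y$ and

$$
\Gamma(x)=\varphi(y,x,x)-y=x_1+x_2-\frac\kappa4(x_1^2+x_2^2)-\frac\mu2x_1x_2 .
$$

Since $\varphi$ is affine in $w$, we may assume $w_j\in\{0,v_j\}$. If $w=v$, take $x=v$. If $\Omega<0$, take $x=0$. In the other cases we show that $\Omega\le1$ and find $x\le v$ with $\Gamma(x)\ge g\Omega$. This suffices, because then $(\alpha-g)\Omega\le\beta y$, which rearranges to $y+g\Omega\ge\alpha(y+\Omega)$.

Using block $j$ alone, with $x_j$ equal to $v_j$ times the maximizing $\xi$, gives $\Gamma(x)\ge gv_j$. This settles the case $w=0$, where $\Omega=(v_1+v_2)/2\le\max_jv_j$.

By symmetry, the last case is $w=(v_1,0)$. With $A=v_1-\kappa v_1^2/4$, we have

$$
\Omega=A+\frac{v_2}2\Big(1-\frac{\mu v_1}2\Big)\le v_1+\frac{1-v_1}2\le1 .
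$$

If $A<v_2^2/4$, then $\Omega\le v_2$, and block 2 alone suffices. Otherwise, $x=(v_1,gv_2/2)$ gives

$$
\Gamma(x)=g\Omega+(1-g)A-\kappa g^2v_2^2/16\ge g\Omega .
$$

*Ratio.* Since $\rho(\alpha)=(a+\beta)/(2a+1)$, the ratio exceeds $\rho(\alpha)$ by $(1/d-\beta)/(2a+1)=\Delta(\alpha)$. It is below $1/2$ because $d>2$. The bound $\Delta\le\beta^{3/2}/2$ follows from $u\ge\sqrt\beta$, $(1-u)^2\le(2-u)/2$ and $2-3\beta\ge1$. For the numerical bound, write

$$
\Delta=\frac{u^3(1-u)^2}{(2-u)\,r\,(2r-3u^2)} .
$$

If (2) is tight, the numerator is at most $108/3125$, and the denominator is at least $\frac43\cdot\frac53\cdot\frac83$. Otherwise $2r-3u^2=4-3u^2\ge8(1-u)$, so $\Delta\le\frac{u^3(1-u)}{16(2-u)}\le\frac{27/256}{16\cdot1.18}$. Both bounds are below $0.006$. □

*Proof of Theorem 5.* Lemmas 10, 11 and 12 prove the first statement. It remains to treat post-processing algorithms for $\alpha>2/3$.

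Use the plain gadget with $J=1$, $K(y)=y+2$, $a=1/\beta-2$ and $d=1/\beta$. Its ratio is $\rho(\alpha)$. Checking the four corners gives $\max_{v,w}\varphi(a,v,w)=a+1$.

Let the solver return a feasible subset of $U$ of least value among those of value at least $\alpha\,\mathrm{OPT}(U)$. All marginal gains are $O(1/m)$, and $f(\emptyset)=\sqrt\eta$. Considering the prefixes of an optimal set shows that the answer has value at most $\alpha\,\mathrm{OPT}(U)+O(\sqrt\eta)$.

The algorithm's own solutions and its lists do not depend on the answers. With probability $1-o(1)$, they therefore agree with those of the blind run. As in Lemma 10, its own solution at a random checkpoint has value at most $a+1/d+O(\sqrt\eta)$ with probability $1-o(1)$.

By Lemmas 7 and 8, with probability $1-o(1)$ every listed set has $\mathrm{OPT}(U)\le a+1+O(\sqrt\eta)$. Since $\alpha(a+1)=a+1/d$, every answer obeys the same bound as the algorithm's own solution. We conclude as in Lemma 10. □

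## 4. Dynamic Algorithm

**Setting.** We maintain a small *kernel* $P$ together with a constant number of partial solutions. One partial solution $X$ will have an extension $X\cup O'\subseteq P$ of size about $k$ such that $f(X)+f(X\cup O')$ is nearly $\mathrm{OPT}_t$ or more. The solver does well when the second term is large. A routine based on value queries does well when the first term is large.

Let $\epsilon$ be a sufficiently small constant with $1/\epsilon$ an integer. If $k<\epsilon^{-4}$, we run the algorithm of Banihashem et al. (2026, Theorem 4) with exhaustive search in place of the solver. It achieves $1/2-\epsilon$ with $O_\epsilon(1)$ expected queries per update. Otherwise, set

$$
\sigma_0=\lfloor\epsilon^4k\rfloor,\qquad\sigma=\sigma_0/\epsilon,\qquad D=6\epsilon^{-3},\qquad p=2D/\epsilon .
$$

**Parallel Instances.** We keep one instance for each guess $\tau=2^j$, with $j\in\mathbb Z$. Its thresholds are $\theta_i=(1+\epsilon)^{i-1}\epsilon\tau/k$ for $1\le i\le\Lambda+1$, where $\Lambda$ is least with $\sigma\theta_{\Lambda+1}>2\tau$. Since $\epsilon^3k/2\le\sigma\le\epsilon^3k$, we have $\Lambda=O(\epsilon^{-1}\log\epsilon^{-1})$ and $(2\Lambda+1)\sigma\le\epsilon k$.

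An update of an element $e$ is sent to the $O(\log(k/\epsilon))$ instances with $\theta_1\le f(\{e\})\le2\tau$.

**Tree of Partial Solutions.** Each instance simulates the following streaming procedure. It grows a tree whose nodes are sets, starting from the root $\emptyset$. When a node $X$ of depth less than $D$ is created, it opens $p$ empty *runs* for each threshold. A run closes when it has $\sigma$ elements.

An arriving element $e$ is *suitable* for an open run $Y$ of node $X$ and threshold $\theta$ if $f(e\mid X\cup Y)\ge\theta$. For every existing node and every threshold, $e$ joins the first run for which it is suitable, if any. Whenever $|Y|$ reaches a multiple of $\sigma_0$, the child $X\cup Y$ is created.

The kernel $P$ consists of all elements that join a run. The number of nodes is $\exp(\mathrm{poly}(1/\epsilon))$, so $|P|=O_\epsilon(k)$. An element that is suitable for no open run leaves the state unchanged.

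**Structure of Levels.** Let $R_1$ contain the instance's active elements that are suitable for some run in the initial state. While $R_i\ne\emptyset$, choose $e_i\in R_i$ uniformly at random and feed it to the procedure. Then let $R_{i+1}$ contain the elements of $R_i\setminus\{e_i\}$ that are suitable for some open run in the new state.

**Updates.** To insert $e$, visit the levels $i=1,2,\dots$ in order. Stop if $e$ is suitable for no open run in the state preceding level $i$. Otherwise, add $e$ to $R_i$. With probability $1/|R_i|$, set $e_i=e$, rebuild all later levels, and stop.

To delete $e$, remove it from every $R_i$. If $e=e_i$ for some $i$, rebuild from level $i$.

**Reporting a Solution.** Let $f_{\max}$ be the largest value of an active set of size at most one. Then $f_{\max}\le\mathrm{OPT}_t\le kf_{\max}$, and we may assume $f_{\max}>0$. For each guess $\tau\in[f_{\max}/2,kf_{\max}]$, do the following.

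1. Call the solver on $P$, if $P$ is nonempty.
2. For each node $X$ with $|X|\le(1+3\epsilon)k$, apply Lemma 15 to $G(T)=f(X\cup T)$ on $P\setminus X$. Use budget $\lfloor(1+3\epsilon)k\rfloor-|X|$, parameter $\max\{\alpha,2/3\}$ and error $\epsilon\tau$. If the resulting set $X\cup T$ has more than $k$ elements, keep $k$ of them uniformly at random.

Report the best set found. This is a post-processing algorithm.

## 5. Analysis of the Algorithm

In this section, we prove the following theorem.

**Theorem 13.** *For every $\alpha\in(0,1)$ and $\epsilon>0$, there is a post-processing algorithm with $\mathbb Ef(S_t)\ge(\rho(\alpha)-\epsilon)\mathrm{OPT}_t$ at every time $t$, against an oblivious adversary. Each update uses $O_\epsilon(k^3\log(k+1))$ value queries in expectation and $O(\log(k+1))$ solver calls on $O_\epsilon(k)$ elements. The constants in $O_\epsilon$ are $\exp(\mathrm{poly}(1/\epsilon))$.*

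**Approximation Guarantee.** Fix a time, an optimal set $O$ of value $\mathrm{OPT}$, and a guess with $\tau\le\mathrm{OPT}\le2\tau$. Active elements that were not sent to this instance have all marginal gains below $\theta_1$, so they are never suitable.

Order the active elements as follows. Start with those outside $R_1$. Then, for each $i$, list $e_i$ followed by the other elements of $R_i\setminus R_{i+1}$. Only the elements $e_i$ change the state, so the maintained tree is the result of the streaming procedure on this order.

**Lemma 14.** *There are a node $X$ and a set $O'\subseteq P\setminus X$ such that*

$$
|X|+|O'|\le(1+3\epsilon)k\qquad\text{and}\qquad f(X)+f(X\cup O')\ge(1-3\epsilon)\,\mathrm{OPT}.
$$

*Proof.* We walk down the tree and *discharge* the elements of $O\setminus P$ in order of arrival. We keep a current node $X$, a set $E\subseteq P$, and counters $c_0,\dots,c_\Lambda$. Initially $X=E=\emptyset$ and all counters are zero. The current node will always have been created before every undischarged element arrived.

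While elements remain, let $I$ contain the next $\sigma$ of them, or all of them if fewer remain. The *deadline* is the arrival of the last element of $I$. Call a threshold *fast* if at least $p/2$ of its runs at $X$ have closed by the deadline.

The threshold $\theta_{\Lambda+1}$ is not fast, because a closed run would be a feasible set of value above $2\tau$. Let $i$ be the largest fast index, or $0$ if there is none. Make one of two moves.

- **Move A**, if $i\ge1$ and $c_i<\sigma$. Choose a run $Y$ of threshold $\theta_i$ that closed by the deadline. Move to the child $X\cup Y$, and discharge the elements of $I$ that arrived before $Y$ closed.
- **Move B**, otherwise. Choose a run of threshold $\theta_{i+1}$ that is open at the deadline, and let $Y$ be its content at that time. Let $Y'$ be the longest prefix of $Y$ whose size is a multiple of $\sigma_0$. Move to $X\cup Y'$, which may equal $X$. Add $Y\setminus Y'$ to $E$, and discharge all of $I$.

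After the move, increase $c_i$ by the number of elements added to $X$, minus the number discharged. Both moves preserve the condition on creation times.

In each move there are at least $p/2$ disjoint choices of $Y$. By (F1), we can choose one that multiplies $f(O\cup X\cup E)$ by at least $1-2/p$.

*Size.* Move A increases its counter by between $0$ and $\sigma$. Move B decreases its counter by between $0$ and $\sigma$, except that the final move may increase it by less than $\sigma$. Hence at all times $c_i\ge0$ for $i\ge1$, and $\sum_ic_i\le(2\Lambda+1)\sigma\le\epsilon k$. It follows that $|X|\le|O\setminus P|+\epsilon k$.

There are thus at most $2k/\sigma\le4\epsilon^{-3}$ moves of type A, and at most $\lceil k/\sigma\rceil\le2\epsilon^{-3}$ of type B. So the walk ends within $D$ moves, and $|E|\le2\epsilon^{-3}\sigma_0\le2\epsilon k$. The set $O'=((O\cap P)\cup E)\setminus X$ satisfies the size bound.

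*Value.* At the end, $f(O\cup X\cup E)\ge(1-2/p)^D\,\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}$. Put $\theta_0=0$. In a move with index $i$, each element added to $X$ raises $f(X)$ by at least $\theta_i$. Each discharged element $o$ arrived while the chosen run was open and was not suitable for it. By submodularity, $f(o\mid X\cup E)<\theta_{i+1}$.

Since $c_i\ge0$ for $i\ge1$, we obtain

$$
\sum_{o\in O\setminus P}f(o\mid X\cup E)\le k\theta_1+(1+\epsilon)f(X).
$$

By submodularity again, $f(X\cup O')\ge(1-2\epsilon)\mathrm{OPT}-(1+\epsilon)f(X)$, which implies the claim. □

**Lemma 15.** *Let $G$ be a submodular function on $N$ elements with values in $[0,M]$. Let $k'\ge0$ be an integer, $\alpha\in[2/3,1)$ and $0<\gamma\le M$. With $O(N^3M^2/\gamma^2)$ queries, one can find a random set $T$ with $|T|\le k'$ such that, for every $O'$ with $|O'|\le k'$,*

$$
\mathbb E\,G(T)\ge2\alpha(1-\alpha)\,G(O')+\alpha^2G(\emptyset)-\gamma .
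$$

*Proof.* Let $F$ be the multilinear extension of $G$, let $o$ be the indicator vector of $O'$, and let $\nu=\frac{\alpha}{2(1-\alpha)}\ge1$. For $z$ in the polytope $\mathcal Z=\{z\in[0,1]^N:\|z\|_1\le k'\}$, define

$$
x_i=\frac{z_i}{\nu+z_i}\le z_i,\qquad\omega_i=\frac{z_i(1-z_i)}{\nu}\le\frac1{4\nu}.
$$

Number the coordinates so that $\omega_1\le\dots\le\omega_N$. Let $\mathbf 0^{(i)}$, $o^{(i)}$ and $\mathbf 1^{(i)}$ be the vectors $\mathbf 0$, $o$ and $\mathbf 1$ with their first $i$ coordinates replaced by those of $x$. Put

$$
a_i=\partial_iF(\mathbf 0^{(i-1)}),\qquad b_i=-\partial_iF(\mathbf 1^{(i-1)}),\qquad g_i=(1-x_i)a_i-x_ib_i .
$$

The vector $g$ depends on $z$ but not on $o$. By submodularity, $-b_i\le\partial_iF(o^{(i-1)})\le a_i$. Therefore

$$
\begin{aligned}
F(o^{(i-1)})-F(o^{(i)})&\le o_i(1-x_i)a_i+(1-o_i)x_ib_i\\
&=g_i(o_i-z_i)+\nu x_ia_i+\omega_i(1-x_i)b_i .
\end{aligned}
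$$

The terms $x_ia_i$ sum to $F(x)-G(\emptyset)$. Also $(1-x_i)b_i=F(\mathbf 1^{(i)})-F(\mathbf 1^{(i-1)})$. Since the $\omega_i$ are nondecreasing and $F\ge0$, summation by parts gives $\sum_i\omega_i(1-x_i)b_i\le\omega_NF(x)$. Hence

$$
\Big(1+\nu+\frac1{4\nu}\Big)F(x)\ge G(O')+\nu G(\emptyset)-\langle g,o-z\rangle. \tag{3}
$$

The coefficient on the left equals $1/(2\alpha(1-\alpha))$.

An unbiased estimate of $g$ with entries in $[-M,M]$ takes $O(N)$ queries. Run projected online gradient ascent on $\mathcal Z$ with these estimates for $q=\lceil(NM/\gamma)^2\rceil$ rounds. Its average regret is at most the diameter times the gradient norm bound, divided by $\sqrt q$ (Zinkevich, 2003). Here this is at most $\sqrt N\cdot M\sqrt N/\sqrt q\le\gamma$. So a uniformly random iterate satisfies $\mathbb E\langle g,o-z\rangle\le\gamma$.

Randomized pipage rounding (Calinescu et al., 2011) turns the corresponding point $x\in\mathcal Z$ into a set $T$ with $|T|\le k'$ and expected value at least $F(x)$, without queries. Inequality (3) now gives the claim. □

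*Proof of the ratio in Theorem 13.* Take $X$ and $O'$ from Lemma 14, and suppose first that $\alpha\ge2/3$. By (F2) and Lemma 15, steps 1 and 2 produce sets of expected values at least

$$
\frac{\alpha f(X\cup O')}{1+3\epsilon}
\qquad\text{and}\qquad
\frac{2\alpha(1-\alpha)f(X\cup O')+\alpha^2f(X)-\epsilon\tau}{1+3\epsilon}.
$$

If $P$ is empty, step 2 returns $\emptyset$, which also meets the first bound. Average the two bounds with weights $\frac{3\alpha-2}{3\alpha-1}$ and $\frac1{3\alpha-1}$. The result is at least

$$
\frac{\rho(\alpha)\big(f(X)+f(X\cup O')\big)-\epsilon\tau}{1+3\epsilon}\ge(\rho(\alpha)-O(\epsilon))\,\mathrm{OPT}.
$$

For $\alpha<2/3$, step 2 uses the parameter $2/3$ and gives $4/9-O(\epsilon)$ on its own. Rescaling $\epsilon$ completes the proof. □

**Query Complexity.**

*Proof of the cost bound in Theorem 13.* As in Banihashem et al. (2024; 2026), conditioned on $e_1,\dots,e_{i-1}$, the element $e_i$ is uniform in $R_i$. This holds for freshly built levels. An insertion preserves it by reservoir sampling. A deletion preserves it because $e_i$ is resampled whenever it is deleted.

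There are $O_\epsilon(k)$ levels, and checking suitability takes $O_\epsilon(1)$ queries. Given the earlier levels, an update starts a rebuild at level $i$ with probability at most $1/|R_i|$, and this rebuild takes $O_\epsilon(k|R_i|)$ queries. So each affected instance uses $O_\epsilon(k^2)$ expected queries.

For the correct guess, subadditivity bounds $f$ by $O_\epsilon(\tau)$ on the subsets of $P$. We use this value as $M$ for every guess. Step 2 then takes $O_\epsilon(k^3)$ queries per guess, and step 1 makes at most one call. There are $O(\log(k+1))$ such guesses, which gives the stated bounds. □

## Impact Statement

This work is theoretical. It quantifies the worst-case benefit of a more accurate offline solver inside a dynamic selection algorithm, and we foresee no direct societal risks.

## References

- Aggarwal, V. and Du, D. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.
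- Aggarwal, V. and Lu, Y. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.
- Alaluf, N., Ene, A., Feldman, M., Nguyen, H. L., and Suh, A. An optimal streaming algorithm for submodular maximization with a cardinality constraint. *Math. Oper. Res.*, 2022.
- Banihashem, K., et al. Dynamic non-monotone submodular maximization. *NeurIPS*, 2023.
- Banihashem, K., et al. Dynamic algorithms for matroid submodular maximization. *SODA*, 2024.
- Banihashem, K., et al. *NeurIPS*, 2025, as cited in Banihashem et al. (2026).
- Banihashem, K., Goudarzi, S., Hajiaghayi, M., Jabbarzade, P., and Monemizadeh, M. Improved dynamic algorithm for non-monotone submodular maximization under cardinality constraint. *ICML*, 2026.
- Buchbinder, N. and Feldman, M. Constrained submodular maximization via new bounds for DR-submodular functions. *STOC*, 2024.
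- Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. Submodular maximization with cardinality constraints. *SODA*, 2014.
- Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM J. Comput.*, 2015.
- Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
- Chen, X. and Peng, B. On the complexity of dynamic submodular maximization. *STOC*, 2022.
- Feige, U., Mirrokni, V., and Vondrák, J. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.
- Feldman, M. and Kuhnle, A. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387, 2026.
- Feldman, M., Norouzi-Fard, A., Svensson, O., and Zenklusen, R. The one-way communication complexity of submodular maximization with applications to streaming and robustness. *J. ACM*, 2023.
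- Garg, P., Kale, S., Rohwedder, L., and Svensson, O. Robust algorithms under adversarial injections. *ICALP*, 2020.
- Hajiaghayi, M., Mittal, D., and Monemizadeh, M. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.
- Kuhnle, A. Submodular ground-set pruning: Monotone tightness and a non-monotone separation. arXiv:2605.04428, 2026.
- Lattanzi, S., Mitrović, S., Norouzi-Fard, A., Tarnawski, J., and Zadimoghaddam, M. Fully dynamic algorithm for constrained submodular optimization. *NeurIPS*, 2020.
- Monemizadeh, M. Dynamic submodular maximization. *NeurIPS*, 2020.
- Vondrák, J. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
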